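\documentclass[reqno]{amsart}
\usepackage[hidelinks]{hyperref}
\usepackage{amssymb,amsthm,mathtools,bm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\title[Reducing growth by perturbing few entries]{On reducing the Gaussian elimination growth of an arbitrary matrix by perturbing few entries}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{Primary 65F05, 15A23.}

\begin{document}

\begin{abstract}
Gaussian elimination can lose accuracy when its growth factor is large. Edelman, Urschel, and Zhu showed that a small change to one entry collapses the last pivot of a matrix with maximal partial pivoting growth, and suggested that tailored perturbations may help more generally. We prove bounds of this kind for all matrices. Given any real $n\times n$ matrix whose largest entry has magnitude one, and any $0<\epsilon\le 1/2$, one can change $O(n\log n)$ entries, by at most $\epsilon$ in total, so that elimination without pivoting has growth factor $O(n^7/\epsilon)$. The perturbation is found deterministically in $O(n^4\log n)$ operations of exact arithmetic. In the worst case, the number of entries is optimal up to the logarithm and the dependence on $\epsilon$ is optimal. A perturbation chosen without looking at the matrix needs order $n^2$ entries to achieve this dependence. For elimination with partial pivoting, we show that changing at most $s$ entries, each by $\epsilon$, gives growth at most $(s+2)^{n/(s+1)}(n/\epsilon)^{O(\log(s+2))}$.
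\end{abstract}

\maketitle

\section{Introduction to Growth under Sparse Perturbations}

Most library routines for a dense linear system $Ax=b$ use Gaussian elimination. Its accuracy depends on the growth factor, the largest magnitude of an entry that appears during elimination divided by $\|A\|_{\max}=\max_{i,j}|A_{ij}|$ \cite[Chapter 9]{higham}. We write $g(A)$ for the growth factor without pivoting, with $g(A)=\infty$ if elimination breaks down, and $g_{\mathrm{PP}}(A)$ for the growth factor under partial pivoting. Both refer to exact arithmetic. The first is unbounded. The second is at most $2^{n-1}$, a value attained by Wilkinson's matrix \cite{wilkinson}
\begin{equation}\label{eq:wilk}
W_n=\begin{pmatrix*}[r] 1 & & & 1\\ -1 & \ddots & & \vdots\\ \vdots & \ddots & 1 & 1\\ -1 & \cdots & -1 & 1\end{pmatrix*}.
\end{equation}
Higham and Higham \cite{hh} described all real matrices that attain it, and Edelman, Urschel, and Zhu \cite{euz} showed that these matrices are fragile. Once such a matrix is normalized and its pivot order is fixed, a change of size $\epsilon$ in the $(1,n-1)$ entry reduces the last pivot to at most about $4/\epsilon$, provided $\epsilon$ is not exponentially small. In two of their three test families, perturbing only the first row gave better solutions than perturbing the whole matrix. They closed by suggesting that something similar may hold beyond this class, and that it may pay to tailor the perturbation to the elimination.

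We ask how many entries of an \emph{arbitrary} matrix must be touched in order to control the \emph{entire} growth factor. Let $\|A\|_{\max}=1$ and $0<\epsilon\le1/2$. Our main result (Theorem \ref{thm:main} and Corollary \ref{cor:growth}) concerns the setting of \cite{euz}, where the perturbed matrix is factored without further pivoting. It gives a matrix $E$ with
\[
O(n\log n)\text{ nonzero entries},\qquad \sum_{i,j}|E_{ij}|\le\epsilon,\qquad g(A+E)=O(n^7/\epsilon).
\]
So the $1/\epsilon$ decay found in \cite{euz} holds for every matrix, up to a polynomial factor, and it takes only logarithmically more entries than one row contains. Some matrices require $n-1$ entries. Our second result (Theorem \ref{thm:pp}) lets partial pivoting choose its pivots afresh on the perturbed matrix. Changing at most $s$ entries then replaces the exponential rate $2^n$ by $(s+2)^{n/(s+1)}$, at the cost of a factor $(n/\epsilon)^{O(\log(s+2))}$. In particular, one entry always suffices for growth $O(3^{n/2}n^4/\epsilon^2)$.

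Earlier guarantees of this type use random noise. Sankar, Spielman, and Teng \cite{sst} proved polynomial growth without pivoting after a Gaussian perturbation of all $n^2$ entries. For the same noise under partial pivoting, Urschel \cite{urschel} proved the bound $n^{O(1)}\epsilon^{-O(\log\log n)}$. Sparse noise has been studied for the conditioning of a single matrix. Tao and Vu \cite{tv} obtain polynomial bounds from $n^{1+\theta}$ random entries, with an exponent depending on $\theta>0$, and Shah, Srivastava, and Zeng \cite{ssz} obtain quasi-polynomial bounds from $O(n\log^2n)$ entries. The perturbation of \cite{cddr} uses only $O(n)$ random numbers but is not sparse. All of these perturbations are oblivious to $A$. We show in Section \ref{sec:examples} that an oblivious perturbation with $o(n^2)$ entries cannot guarantee growth below order $1/\epsilon^2$; see \cite{dmmm} for a different separation between oblivious and adaptive perturbations. In practice, small pivots are often enlarged instead of exchanged \cite{stewart,lidemmel}. This alters only the diagonal, and can leave exponential growth. If the row order may be chosen freely, then Shah and Urschel \cite{su} show that some order has polynomial growth. Our main result holds for any prescribed order.

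The difficulty is that $n$ leading submatrices must be kept away from singularity at once, and an entry that repairs one of them may damage the others. We change one entry at a time, drawn so that the change has the covariance of dense independent noise and is nevertheless small for every leading submatrix. This is affordable because the submatrices are nested (Lemma \ref{lem:nested}). After $O(n)$ changes, our bound on the number of small singular values has halved for all of them, while the threshold for ``small'' has fallen only by a constant factor. The use of a potential with a moving threshold follows Batson, Spielman, and Srivastava \cite{bss}. The sampling weights are built from ridge leverage scores \cite{am}, and the effect of Gaussian noise on regularized determinants was studied by \'Sniady \cite{sniady}. The last few small singular values are removed by maximizing a polynomial in order to avoid its zeros. That idea is familiar from plank problems (see \cite{gkp}), and Colbrook \cite{colbrook} applies Jensen's formula to rank-one perturbations for a related purpose.

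\section{Entrywise Perturbations \& Leading Submatrices}\label{sec:main}

In this section we compute the effect of one entry on a regularized leading minor (Lemma \ref{lem:entry}) and bound these effects over all leading submatrices (Lemma \ref{lem:nested}). We then give the two kinds of step used in the construction (Lemmas \ref{lem:step} \& \ref{lem:finish}) and combine them (Theorem \ref{thm:main}, Corollary \ref{cor:growth}). Throughout, $n\ge2$, and an operation is an exact arithmetic operation, square root, or comparison.

Let $B\in\mathbb R^{n\times n}$, and let $B_k$ be its leading $k\times k$ submatrix, with singular values $\sigma_1,\dots,\sigma_k$. For a scale $\eta>0$, set
\[
F_k(B,\eta)=\det(B_k^TB_k+\eta^2I),\qquad \theta_\ell=\frac{\eta^2}{\sigma_\ell^2+\eta^2},\qquad d_k(B,\eta)=\sum_{\ell=1}^k\theta_\ell .
\]
The number $d_k$ is a smooth count of the singular values below $\eta$. We omit arguments that are clear from context. We also use the matrices
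\[
P_k=\eta^2(B_kB_k^T+\eta^2I)^{-1},\qquad Q_k=\eta^2(B_k^TB_k+\eta^2I)^{-1},\qquad G_k=\eta^{-1}B_kQ_k,
\]
padded with zeros to size $n\times n$ when needed. The singular value decomposition gives
\begin{equation}\label{eq:facts}
\begin{gathered}
0\preceq P_k,Q_k\preceq I,\qquad \operatorname{tr}P_k=\operatorname{tr}Q_k=d_k,\\
\|G_k\|_2\le\tfrac12,\qquad \|G_k\|_F^2=\sum_\ell\theta_\ell(1-\theta_\ell)\le d_k .
\end{gathered}
\end{equation}
Finally, define the weights
\begin{equation}\label{eq:w}
w^{(k)}_{ij}=(P_k)_{ii}(Q_k)_{jj}+(G_k)_{ij}^2,\qquad\text{so that}\qquad d_k^2\le\sum_{i,j}w^{(k)}_{ij}\le d_k^2+d_k .
\end{equation}
The first lemma is a regularized counterpart of the single-entry formula \cite[Lemma 2.1]{euz}.

\begin{lemma}\label{lem:entry}
Replacing $B$ by $B+\eta x\,\bm e_i\bm e_j^T$, where $x\in\mathbb R$, multiplies $F_k(B,\eta)$ by
\[
1+2(G_k)_{ij}\,x+w^{(k)}_{ij}x^2
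\]
and changes $d_k(B,\eta)$ by at most $2$.
\end{lemma}

\begin{proof}
If $i>k$ or $j>k$, there is nothing to prove. Otherwise, consider
\begin{equation}\label{eq:M}
M_k=\begin{pmatrix}\eta I&B_k\\-B_k^T&\eta I\end{pmatrix},\qquad \det M_k=F_k,\qquad \eta M_k^{-1}=\begin{pmatrix}P_k&-G_k\\G_k^T&Q_k\end{pmatrix}.
\end{equation}
The perturbation changes two entries of $M_k$. Write $p=(P_k)_{ii}$, $q=(Q_k)_{jj}$, and $\gamma=(G_k)_{ij}$. By the matrix determinant lemma, $\det M_k$ is multiplied by
\[
\det\left[I+\begin{pmatrix}0&x\\-x&0\end{pmatrix}\begin{pmatrix}p&-\gamma\\\gamma&q\end{pmatrix}\right]=(1+\gamma x)^2+pqx^2 .
\]
The change in $M_k^{-1}$ has rank at most two, and hence so does the change in $P_k$. The latter has norm at most one by \eqref{eq:facts}, so its trace is at most $2$ in magnitude.
\end{proof}

If $d_k\le D$ for all $k$, with $D\ge 1$, then summing \eqref{eq:w} over $k$ bounds $\sum_{i,j}\max_kw^{(k)}_{ij}$ by $O(nD^2)$. Since the submatrices are nested, we can save a factor of $D$.

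\begin{lemma}\label{lem:nested}
If $D\ge1$ and $d_k\le D$ for all $k$, then $\sum_{i,j}\max_k w^{(k)}_{ij}\le 7nD$.
\end{lemma}

\begin{proof}
Set $P_0=Q_0=G_0=0$. The matrix $M_{k-1}$ is obtained from $M_k$ by deleting two rows and the corresponding columns. By the block inversion formula, $M_k^{-1}$ differs from the zero-padded $M_{k-1}^{-1}$ by a matrix of rank at most two. Thus $P_k-P_{k-1}$, $Q_k-Q_{k-1}$, and $G_k-G_{k-1}$ have rank at most two, and by \eqref{eq:facts} they have norm at most one. The sum of the absolute values of the diagonal entries of a matrix is at most the sum of its singular values, so
\[
\sum_i|(P_k-P_{k-1})_{ii}|\le2,\qquad\sum_j|(Q_k-Q_{k-1})_{jj}|\le2 .
\]
Also $\|G_k-G_{k-1}\|_F\le\sqrt2$. Therefore
\begin{align*}
\sum_{i,j}\big|w^{(k)}_{ij}-w^{(k-1)}_{ij}\big|&\le 4D+\|G_k-G_{k-1}\|_F\|G_k+G_{k-1}\|_F\\
&\le4D+2\sqrt{2D}\le7D .
\end{align*}
Since $w^{(0)}_{ij}=0$, we have $\max_kw^{(k)}_{ij}\le\sum_k|w^{(k)}_{ij}-w^{(k-1)}_{ij}|$, and the result follows.
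\end{proof}

The same block inversion produces $M_k^{-1}$ and $F_k$ from their predecessors in $O(n^2)$ operations. So, at any one scale, all of the quantities above can be computed for all $k$ in $O(n^3)$ operations.

We measure progress by the potential
\[
\Phi(B,\eta)=\sum_{k=1}^n\frac{F_k(B,\sqrt2\,\eta)}{F_k(B,\eta)}=\sum_{k=1}^n2^{y_k},\qquad y_k=\sum_{\ell=1}^k\log_2(1+\theta_\ell).
\]
Let a prime denote a quantity at scale $\sqrt2\,\eta$, so that $\theta_\ell'=2\theta_\ell/(1+\theta_\ell)$. For $\theta\in[0,1]$ we have $\theta\le\log_2(1+\theta)\le2\theta/(1+\theta)$. The first inequality is the concavity of the logarithm, and the second is the convexity of $-\log_2u$ in $u=1/(1+\theta)\in[\frac12,1]$. Hence
\begin{equation}\label{eq:chain}
d_k\le y_k\le d_k'\le2d_k\qquad\text{and}\qquad y_k\le\log_2\Phi .
\end{equation}

\begin{lemma}\label{lem:step}
Let $\beta=1/(400n)$ and $Y\ge3000\log_2n$. If $\Phi(B,\eta)\le2^Y$, then in $O(n^3)$ operations one can find $i,j$ and a real $z$ with $|z|\le\eta\sqrt{n/Y}$ such that
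\[
\Phi\big(B+z\,\bm e_i\bm e_j^T,\ \sqrt{1-\beta}\,\eta\big)\le2^{(1-\beta/3)Y}.
\]
\end{lemma}

\begin{proof}
We show that a random choice works on average. Let
\[
h_{ij}=\max_kw^{(k)}_{ij}+Y/n .
\]
By \eqref{eq:chain} and Lemma \ref{lem:nested}, $\sum_{i,j}h_{ij}\le8nY$. Select $(i,j)$ with probability $h_{ij}/(8nY)$, and take $z=\eta x$, where $x=\pm1/(10\sqrt{h_{ij}})$ has a uniformly random sign. With the remaining probability, take $z=x=0$. Then $|z|\le\eta\sqrt{n/Y}$, and every position receives the same variance:
\begin{equation}\label{eq:iso}
\mathbb E\big[x^2\,\mathbf 1\{(i,j)\text{ is selected}\}\big]=\tau:=\frac1{800nY}.
\end{equation}
Note that $\beta=2\tau Y$. Fix $k$, and write $d,d',y$ for $d_k,d_k',y_k$ before the change.

We first change the entry. Put
\[
a=(G_k)_{ij}x,\qquad v=w^{(k)}_{ij}x^2,\qquad a'=(G_k')_{ij}x/\sqrt2,\qquad v'=(w^{(k)}_{ij})'x^2/2 .
\]
By Lemma \ref{lem:entry}, the $k$th term of $\Phi$ is multiplied by the positive number $r=(1+2a'+v')/(1+2a+v)$. The average of $r-1$ over the sign of $x$ is
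\[
\frac{(v'-v)(1+v)+4a^2-4aa'}{(1+v)^2-4a^2}.
\]
The choice of $h_{ij}$ ensures that $a^2\le v\le1/100$, so the denominator lies between $(1-v)^2$ and $(1+v)^2$. Using $4|aa'|\le2a^2+2a'^2$, the average is at most
\[
-0.99\,v+1.04\,v'+7a^2+3a'^2 .
\]
By \eqref{eq:facts}, \eqref{eq:w}, and \eqref{eq:iso},
\[
\mathbb Ev\ge\tau d^2,\qquad\mathbb Ev'\le\tau(d'^2+d')/2,\qquad\mathbb Ea^2\le\tau d,\qquad\mathbb Ea'^2\le\tau d'/2 .
\]
Since $d\le Y$ and $d'\le2Y$, we obtain
\begin{equation}\label{eq:r}
\mathbb Er\le\exp\big(-\tau[\,0.99\,d^2-0.52\,d'^2-12Y\,]\big).
\end{equation}

Next we lower the scale. Let tildes refer to the perturbed matrix. Replacing $\eta^2$ by $(1-\beta)\eta^2$ multiplies the $k$th term by
\begin{equation}\label{eq:shift}
\prod_{\ell=1}^k\frac{1-\beta\tilde\theta_\ell'}{1-\beta\tilde\theta_\ell}\le\exp\big(-\beta(\tilde d'-\tilde d)\big)\le\exp\big(-2\tau Y(d'-d-4)\big).
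\end{equation}
Here we used $\tilde\theta'_\ell\ge\tilde\theta_\ell$, and then Lemma \ref{lem:entry} at both scales. The last bound does not depend on the random choice.

By \eqref{eq:chain}, we have $0.99(y^2-d^2)\le2Y(y-d)$ and $0.52(d'^2-y^2)\le2Y(d'-y)$. Adding these gives
\[
0.99\,d^2-0.52\,d'^2+2Y(d'-d)\ge0.47\,y^2\ge0.47\,Y^2-Y(Y-y).
\]
Together with \eqref{eq:r} and \eqref{eq:shift}, this shows that the new $k$th term has expectation at most
\[
2^{y_k}\exp\Big(-\frac\beta2\big[\,0.47\,Y-(Y-y_k)-20\,\big]\Big).
\]

To sum over $k$, let $\omega_k=2^{y_k-Y}$ and $\alpha=\beta/(2\ln2)<1$. Since $\sum_k\omega_k\le1$, H\"older's inequality gives
\[
\sum_k2^{y_k}e^{\beta(Y-y_k)/2}=2^Y\sum_k\omega_k^{1-\alpha}\le2^Yn^\alpha=2^Ye^{(\beta/2)\log_2n}.
\]
We have $\log_2n+20\le0.007\,Y$ and $0.463>\frac23\ln2$. Thus the new potential has expectation at most
\[
2^Y\exp\big(-\tfrac\beta2\cdot0.463\,Y\big)\le2^{(1-\beta/3)Y},
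\]
and one of the at most $2n^2+1$ outcomes satisfies this bound. To find it, compute the quantities in \eqref{eq:M} for $B$ at the two new scales. Lemma \ref{lem:entry} then gives the new potential of each outcome in $O(n)$ operations.
\end{proof}

Repeating Lemma \ref{lem:step} leaves each $B_k$ with $O(\log n)$ small singular values, some of which may be zero. To remove these, we recall two classical inequalities, due to Markov and Bernstein.

\begin{proposition}[{\cite[Chapter 4]{dl}}]\label{prop:poly}
Let $f$ be a polynomial of degree at most $m$, where $m\ge1$, with $|f|\le M$ on $[-\rho,\rho]$. Then $|f'|\le m^2M/\rho$ on $[-\rho,\rho]$. Moreover, $|f|\le M(b+\sqrt{1+b^2})^m$ on and inside the ellipse in $\mathbb C$ with foci $\pm\rho$ and semi-minor axis $b\rho$.
\end{proposition}

Since $b+\sqrt{1+b^2}\le e^b$, the choice $b=1/m$ gives $|f|\le eM$ on the disc $|z|\le\rho/m$.

\begin{lemma}\label{lem:finish}
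Let $B\in\mathbb R^{n\times n}$, $\eta>0$, and $\delta=\eta/(30n^{7/2})$. After at most $18\sum_kd_k(B,\eta)$ changes of a single entry, each of size at most $\eta/n$ and each found in $O(n^3)$ operations, every leading submatrix has smallest singular value greater than $\delta$.
\end{lemma}

\begin{proof}
We use the potential
\[
\Psi(B)=\sum_{k=1}^n\ln\frac{F_k(B,\eta)}{F_k(B,\delta)}\ge0 .
\]
The derivative of $\ln F_k(B,t)$ with respect to $\ln t$ is $2d_k(B,t)$, which is nondecreasing in $t$. So initially
\[
\Psi\le2\ln(\eta/\delta)\sum_kd_k(B,\eta)\le18\ln n\sum_kd_k(B,\eta).
\]
If $d_k(B,\delta)<1/2$ for all $k$, then $\sigma_{\min}(B_k)>\delta$ for all $k$, and we stop. It suffices to show that otherwise one change lowers $\Psi$ by at least $\ln n$.

Suppose that $d_k(B,\delta)\ge1/2$. At scale $\delta$, choose $i$ and $j$ with $(P_k)_{ii},(Q_k)_{jj}\ge1/(2n)$, and define
\[
f(z)=\prod_{m=1}^n\frac{F_m(B+z\,\bm e_i\bm e_j^T,\delta)}{F_m(B,\delta)} .
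\]
By Lemma \ref{lem:entry}, $f$ is a polynomial of degree at most $2n$, positive on $\mathbb R$, with $f(0)=1$. Its $k$th factor has two conjugate zeros of modulus $\delta\,(w^{(k)}_{ij})^{-1/2}\le2n\delta$.

Let $\rho=\eta/n$, and let $M$ be the maximum of $f$ on $[-\rho,\rho]$. By Proposition \ref{prop:poly}, $|f|\le eM$ on the disc of radius $\rho/(2n)$, which contains both zeros. Jensen's formula gives
\[
eM\ge\Big(\frac{\rho/(2n)}{2n\delta}\Big)^2=\frac{225}4\,n>2e^3n .
\]
By the derivative bound in Proposition \ref{prop:poly}, one of $8n^2+1$ equally spaced points $z\in[-\rho,\rho]$ has $f(z)\ge M/2\ge e^2n$. Each value of $f$ costs $O(n)$ operations. We add this $z$ to the $(i,j)$ entry.

At scale $\eta$, this change has $|x|\le1/n$. By Lemma \ref{lem:entry} and \eqref{eq:facts}, it multiplies each $F_m(B,\eta)$ by at most $(1+|x|/2)^2+x^2\le(1+1/n)^2$, and their product by at most $e^2$. Hence $\Psi$ falls by at least $\ln(e^2n)-2=\ln n$.
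\end{proof}

Combining Lemmas \ref{lem:step} and \ref{lem:finish} gives the main theorem. It requires no assumption on the norm or rank of $A$.

\begin{theorem}\label{thm:main}
There are absolute constants $c,C>0$ with the following property. For every $n\ge2$, $A\in\mathbb R^{n\times n}$, and $\epsilon>0$, there is a matrix $E\in\mathbb R^{n\times n}$ with at most $Cn\log n$ nonzero entries and $\sum_{i,j}|E_{ij}|\le\epsilon$ such that
\[
\sigma_{\min}\big((A+E)_k\big)\ge\frac{c\,\epsilon}{n^6}\qquad\text{for all}\quad k=1,\dots,n .
\]
It can be computed deterministically in $O(n^4\log n)$ operations.
\end{theorem}

\begin{proof}
With $\beta=1/(400n)$, set
\[
\eta_0=\frac{\epsilon}{10^5n},\qquad\eta_t=(1-\beta)^{t/2}\eta_0,\qquad Y_t=2n(1-\beta/3)^t .
\]
Let $T$ be the first $t\ge0$ with $Y_t<3000\log_2n$. Then $Y_T\ge2$, so $(1-\beta/3)^T\ge1/n$ and $T\le(3/\beta)\ln n$. Using $1-\beta\ge e^{-\beta-\beta^2}$, we get
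\[
\eta_T\ge\eta_0\,n^{-\frac32(1+\beta)}\ge\tfrac12\eta_0\,n^{-3/2}.
\]

Initially $\Phi(A,\eta_0)\le\sum_k2^k\le2^{Y_0}$. We may therefore apply Lemma \ref{lem:step} with $(\eta,Y)=(\eta_t,Y_t)$ for $t=0,\dots,T-1$. This produces a matrix $B$ with $\Phi(B,\eta_T)\le2^{Y_T}$. The change made at step $t$ has size at most
\[
\eta_t\sqrt{n/Y_t}\le\eta_0\Big(\frac{1-\beta}{1-\beta/3}\Big)^{t/2}\le\eta_0(1-\beta/3)^t ,
\]
so the sizes of these changes sum to at most $3\eta_0/\beta=1200\,n\eta_0$.

By \eqref{eq:chain}, $\sum_kd_k(B,\eta_T)\le3000\,n\log_2n$. Now apply Lemma \ref{lem:finish} with $\eta=\eta_T$. It makes at most $54000\,n\log_2n$ further changes, whose sizes sum to at most $54000\,\eta_0\log_2n$. Afterwards, every leading submatrix has smallest singular value at least
\[
\frac{\eta_T}{30n^{7/2}}\ge\frac{\eta_0}{60n^5}=\frac{\epsilon}{6\cdot10^6\,n^6}.
\]
In all, we have made $O(n\log n)$ changes, of total size at most $10^5n\eta_0=\epsilon$, at a cost of $O(n^3)$ operations each.
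\end{proof}

\begin{corollary}\label{cor:growth}
Let $\|A\|_{\max}=1$ and $0<\epsilon\le1/2$, and let $E$ be the matrix of Theorem \ref{thm:main}. Then $A+E$ is nonsingular and has a factorization $LU$ without pivoting, with
\[
g(A+E)=O(n^7/\epsilon)\qquad\text{and}\qquad\|L\|_{\max}=O(n^{13/2}/\epsilon).
\]
\end{corollary}

\begin{proof}
Let $B=A+E$, so that $\|B\|_{\max}\le3/2$. For $i,j>k$, the $(i,j)$ entry after $k$ steps of elimination is $B_{ij}-B_{i,1:k}B_k^{-1}B_{1:k,j}$. Its magnitude is at most $\|B\|_{\max}+n\|B\|_{\max}^2\|B_k^{-1}\|_2$. Similarly, $L_{ik}=B_{i,1:k}B_k^{-1}\bm e_k$ has magnitude at most $\sqrt n\,\|B\|_{\max}\|B_k^{-1}\|_2$. Both bounds now follow from Theorem \ref{thm:main}.
\end{proof}

We make three remarks. First, the rows and columns of $A$ may be put in any order beforehand, including the order that partial pivoting selects for $A$, as in \cite{euz}. Second, the power of $\epsilon$ matters. Each product $L_{ik}U_{kj}$ is a difference of two entries met during elimination, so $\|\,|L||U|\,\|_{\max}=O(n^8/\epsilon)$. To first order in the unit roundoff $u$, the standard backward error bound \cite[Theorem 9.4]{higham}, measured against the original $A$, is then $\epsilon+n^{O(1)}u/\epsilon$. This is $n^{O(1)}\sqrt u$ for the best $\epsilon$, whereas growth of order $1/\epsilon^2$ would give only $u^{1/3}$. Third, Theorem \ref{thm:main} is an asymptotic statement. Its constants are large, and computing $E$ costs more than the elimination itself.

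\section{Entrywise Perturbations \& Partial Pivoting}\label{sec:pp}

Corollary \ref{cor:growth} does not bound $g_{\mathrm{PP}}(A+E)$, because partial pivoting may reorder the rows of the perturbed matrix. In this section we treat partial pivoting by a simpler rule that runs alongside the elimination. We record the effect of one step on the minors of the elimination matrix (Lemma \ref{lem:minors}) and deduce a trade-off between growth and the number of entries changed (Theorem \ref{thm:pp}). Ties are broken in favor of the topmost row, and if a pivot column vanishes, its multipliers are taken to be zero.

Let $\|A\|_{\max}=1$ and $0<\epsilon\le1/2$. We build $B=A+E$ one column at a time. After $k$ steps, the active submatrix equals $T_kB_{:,k+1:n}$, where $T_0=I$ and $T_k\in\mathbb R^{(n-k)\times n}$ depends only on the first $k$ columns of $B$. To describe one step $T\to T'$, let $\bm b$ be the next column of $B$, let $\bm c=T\bm b$, and let $c_p$ be the pivot. If $T$ has rows $\bm t_q$, then $T'$ has rows $\bm t_q-\ell_q\bm t_p$ for $q\ne p$, where $\ell_q=c_q/c_p$ and $|\ell_q|\le1$.

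The rule depends on a threshold $\Theta\ge1$. If $\|T\|_{\max}\le\Theta$, take the next column of $A$ unchanged. Otherwise, find an entry $T_{qi}$ of largest magnitude, and add $\pm\epsilon$ to the $i$th entry of the column, with the sign that gives $|c_q|\ge\epsilon\|T\|_{\max}$. We call this a \emph{perturbed step}. It does not affect earlier pivots, and every column of $B$ has $1$-norm at most $n+1$.

Let $V_r(T)$ be the largest magnitude of an $r\times r$ minor of $T$, with $V_0(T)=1$, and with $V_r(T)=0$ if $T$ has fewer than $r$ rows.

\begin{lemma}\label{lem:minors}
Let $K=(n+1)/\epsilon$ and $r\ge0$. Every step satisfies $V_r(T')\le(r+1)V_r(T)$, and every perturbed step satisfies
\[
V_r(T')\le\frac{K\,V_{r+1}(T)}{\|T\|_{\max}} .
\]
\end{lemma}

\begin{proof}
Expand a minor of $T'$ by linearity in its rows. The terms containing $\bm t_p$ twice vanish. This leaves $r+1$ minors of $T$ with coefficients of magnitude at most one, and proves the first bound.

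Now consider the minor of $T'$ with rows $I$ and columns $J$. Its product with $c_p$ equals, up to sign, the determinant of the rows $I\cup\{p\}$ of $(T\bm b\ \ T_{:,J})$. By linearity in the first column, this determinant has magnitude at most $\|\bm b\|_1V_{r+1}(T)$. In a perturbed step $|c_p|\ge\epsilon\|T\|_{\max}$, which gives the second bound.
\end{proof}

\begin{theorem}\label{thm:pp}
Let $A\in\mathbb R^{n\times n}$ have $\|A\|_{\max}=1$, let $0<\epsilon\le1/2$, and let $s\ge1$ be an integer. In $O(n^3)$ operations, given the threshold $\Theta=K(s+2)^{n/(s+1)}$, the rule above finds a matrix $E$ with at most $s$ nonzero entries, each equal to $\pm\epsilon$, such that
\[
g_{\mathrm{PP}}(A+E)\le4\,(s+2)^{\frac n{s+1}}\Big(\frac{(n+1)^2}\epsilon\Big)^{1+H_s},\qquad H_s=1+\frac12+\dots+\frac1s .
\]
\end{theorem}

\begin{proof}
Each step costs $O(n^2)$ operations. Suppose that there were $s+1$ perturbed steps. Follow the quantity $V_{s+1-j}(T)$, where $j$ is the number of perturbed steps so far, until $j=s+1$. It starts at a value of at most one and ends at $V_0=1$. By Lemma \ref{lem:minors},
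\[
1<(s+2)^n(K/\Theta)^{s+1}=1,
\]
a contradiction. So at most $s$ entries are changed.

To bound $\|T\|_{\max}$, we adapt Wilkinson's argument for complete pivoting \cite{wilkinson}. Any $T$ with $\|T\|_{\max}>\Theta$ ends a sequence $T^{(0)},\dots,T^{(m)}=T$ of consecutive matrices, where $T^{(0)}$ results from an unperturbed step and the following $m\le s$ steps are perturbed. Let $\mu_j=\|T^{(j)}\|_{\max}$. Then $\mu_0\le2\Theta$ by Lemma \ref{lem:minors}.

Suppose that $m\ge1$, and let $0\le j<m$ and $r=m-j$. Applying Lemma \ref{lem:minors} $r$ times, and then Hadamard's inequality, gives
\[
\mu_j\mu_{j+1}\cdots\mu_m\le K^rV_{r+1}(T^{(j)})\le K^r(r+1)^{\frac{r+1}2}\mu_j^{r+1}\le(Kn)^r\mu_j^{r+1}.
\]
Let $\lambda_j$ be the mean of $\ln\mu_j,\dots,\ln\mu_m$. The last display says that $\lambda_{j+1}\le\ln\mu_j+\ln(Kn)$, and so
\[
\lambda_j=\frac{\ln\mu_j+r\lambda_{j+1}}{r+1}\ge\lambda_{j+1}-\frac{\ln(Kn)}{r+1}.
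\]
Summing over $j=1,\dots,m-1$, we find
\[
\ln\mu_m=\lambda_m\le\lambda_1+(H_m-1)\ln(Kn)\le\ln\mu_0+H_m\ln(Kn).
\]
Therefore $\|T_k\|_{\max}\le2\Theta(Kn)^{H_s}$ for all $k$. The entries of the active submatrix are at most $(n+1)\|T_k\|_{\max}$ in magnitude, and $\|A+E\|_{\max}\ge1/2$. The stated bound follows.
\end{proof}

For $s=1$, the bound is $4(n+1)^4\,3^{n/2}/\epsilon^2$. For $s=\lceil n/\log n\rceil$, it is $(n/\epsilon)^{O(\log n)}$. The latter is weaker than Urschel's bound for dense Gaussian noise \cite{urschel}, but it is deterministic and changes only $o(n)$ entries.

\section{Extremal Examples}\label{sec:examples}

We finish with three examples that limit how far Corollary \ref{cor:growth} and Theorem \ref{thm:pp} can be improved. The first shows that a linear number of entries and the factor $1/\epsilon$ are both needed in Corollary \ref{cor:growth}.

\begin{proposition}\label{prop:shift}
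Let $Z$ be the cyclic shift, with $Z\bm e_j=\bm e_{j+1}$ for $j<n$ and $Z\bm e_n=\bm e_1$. If $g(Z+E)<\infty$, then $E$ has at least $n-1$ nonzero entries. If $\|E\|_{\max}\le\epsilon\le1/4$, then $g(Z+E)\ge1/(3\epsilon)$.
\end{proposition}

\begin{proof}
For each $k<n$, the last column of $Z_k$ is zero, so $E$ must have a nonzero entry in column $k$. The first step of elimination produces the entry
\[
E_{2n}-(1+E_{21})(1+E_{1n})/E_{11},
\]
whose magnitude is at least $(1-2\epsilon)/\epsilon$. Dividing by $\|Z+E\|_{\max}\le1+\epsilon$ gives the second claim.
\end{proof}

The same matrix shows that modifying the pivots alone is not enough. If $E$ is diagonal and elimination does not break down, the last pivot of $Z+E$ is $E_{nn}\pm1/(E_{11}\cdots E_{n-1,n-1})$, which has magnitude at least $\epsilon^{1-n}-\epsilon$. The second example shows that the positions of the entries must depend on $A$.

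\begin{proposition}\label{prop:oblivious}
Let $E$ be a random $n\times n$ matrix with $\|E\|_2\le\epsilon\le1/4$ and with at most $(n-1)^2/2$ nonzero entries in expectation. Then there is a permutation matrix $A$ such that $g(A+E)\ge1/(2\epsilon^2)$ with probability at least $1/2$.
\end{proposition}

\begin{proof}
There are $i,j<n$ such that $E_{ij}=0$ with probability at least $1/2$. Choose a permutation matrix with $A_{in}=A_{nj}=1$. The Neumann series gives
\[
(A+E)^{-1}=A^T-A^TEA^T+R,\qquad\|R\|_2\le\epsilon^2/(1-\epsilon).
\]
The $(n,n)$ entry of this inverse is $-E_{ij}+R_{nn}$. Unless elimination breaks down, the last pivot is the reciprocal of that entry. So when $E_{ij}=0$, the growth factor is at least $(1-\epsilon)/((1+\epsilon)\epsilon^2)\ge1/(2\epsilon^2)$.
\end{proof}

The third example is already in partial pivoting order.

\begin{proposition}\label{prop:blocks}
Let $2s+1\le n$ and $m=\lfloor n/(2s+1)\rfloor$. Let $A$ be the direct sum of $2s+1$ copies of the matrix $W_m$ in \eqref{eq:wilk} and an identity matrix. If $E$ has at most $s$ nonzero entries, $\|E\|_{\max}\le1/2$, and $A+E$ is nonsingular, then $g(A+E)$ and $g_{\mathrm{PP}}(A+E)$ are both at least $2^{m-2}$.
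\end{proposition}

\begin{proof}
Some copy of $W_m$ has no nonzero entry of $E$ in any of its rows or columns. Its rows vanish in all earlier columns, so they are neither moved nor modified before elimination reaches it, and all other rows remain zero in its columns. Unless it has already broken down, elimination therefore acts on this copy exactly as on $W_m$, and produces the entry $2^{m-1}$.
\end{proof}

Thus the exponent $n\ln(s+2)/(s+1)$ in Theorem \ref{thm:pp} is optimal up to a factor of order $\ln(s+2)$. Also, even for matrices in partial pivoting order, polynomial growth can require changing $\Omega(n/\log n)$ entries. For an arbitrary order, the number of entries needed in the worst case for growth $n^{O(1)}/\epsilon$ lies between $n-1$ and $O(n\log n)$. We do not know whether the logarithm can be removed, nor what the best power of $n$ is in Corollary \ref{cor:growth}.

\end{document}
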